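# A Short Proof of Process-Level Covariance Selection for Graphical Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Summary

Dey et al. (2022) showed that a stationary multivariate Gaussian process has a unique counterpart that obeys a given conditional independence graph and keeps the covariances on the vertices and edges of that graph. They also showed that this counterpart is optimal in Kullback–Leibler divergence. Their argument calls on theorems of Dempster, Cramér and Dahlhaus. We give a short, constructive proof that assumes none of these. It rests on one operation, *redrawing*, which replaces a residual process by an independent copy. Each redrawing that changes the spectral density matrix raises its determinant, and repeated redrawing converges to the required process. The construction also works for singular spectral density matrices, where the earlier argument does not apply.

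*Some key words:* Conditional independence; Covariance selection; Graphical Gaussian process; Spectral density matrix.

## 1. Introduction

Joint models for many spatially indexed variables are often built from a multivariate Gaussian process (GP) $w(s)=(w_1(s),\ldots,w_q(s))^{\mathrm T}$ with cross-covariance function $C_{ij}(s,s')=\operatorname{Cov}\{w_i(s),w_j(s')\}$. When $q$ is large, a graph on the variables can reduce the number of functions to be specified. One keeps $C_{ij}$ on the vertices and edges, and asks that non-adjacent components be conditionally independent. The main theorem of Dey et al. (2022, Theorem 1) says that for stationary $C$ these requirements determine one *graphical Gaussian process* (GGP), and that no other GGP approximates the original process as well.

Their proof has three inputs. Covariance selection (Dempster, 1972) supplies an optimal matrix at each frequency. The theorem of Cramér (1940) turns these matrices into a process. The criterion of Dahlhaus (2000), carried over from discrete time, converts zeros of the inverse matrices into conditional independence. Most of the work lies in the first and third inputs. Covariance selection is usually established by convex optimisation (Grone et al., 1984) or by a calculus of $I$-divergences (Speed & Kiiveri, 1986). The criterion is derived from optimal linear filters (Brillinger, 1996; Dahlhaus, 2000) or from inverse covariance operators (Basu & Subba Rao, 2021). One must also check that the implicitly defined matrices depend measurably on the frequency and describe a real process. We know of no other proof of the theorem; related later work draws on the same results (Dey et al., 2023; Chen et al., 2026; Peruzzi, 2026).

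We instead obtain the process as the limit of an explicit iteration. One determinant identity gives existence, while measurability and realness are inherited from the iterates. Conditional independence follows from the observation that two orthogonal projections have the same kernel.

Several ideas are borrowed. Working frequency by frequency is the strategy of Dey et al. (2022). Our matrix update is that of Wermuth & Scheidt (1977). Speed & Kiiveri (1986) proved its convergence for positive definite (p.d.) matrices, and Matsuda (2006) and Eichler (2012) used it on spectral matrices to fit time-series models. Our convergence proof is the usual argument for ascent methods (Zangwill, 1969). The trace calculation for optimality goes back to Dempster (1972). Projections that act frequency by frequency are familiar from the theory of invariant subspaces (Helson, 1964; de Boor et al., 1994). Our contribution is to combine these ideas into a brief and complete proof, and to treat the singular case.

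## 2. Method

### 2.1. Conditional independence and the selection theorem

All processes are real and centred. Let $\mathcal G=(\mathcal V,E)$ be an undirected graph on $\mathcal V=\{1,\ldots,q\}$. A pair $(i,j)\notin E$ with $i\ne j$ is a *missing edge*. Whenever a pair $i\neq j$ is under discussion, put $B=\mathcal V\setminus\{i,j\}$. For a GP on a domain $\mathcal D$, define the residuals
$$z_{kB}(s)=w_k(s)-\mathrm E\{w_k(s)\mid w_l(t):l\in B,\ t\in\mathcal D\}.$$

**Definition 1** (Dey et al., 2022). The process is a GGP$(\mathcal G)$ if $\operatorname{Cov}\{z_{iB}(s),z_{jB}(s')\}=0$ for every missing edge $(i,j)$ and all $s,s'\in\mathcal D$.

In this section $\mathcal D=\mathbb R^d$. A *spectral density matrix* is a measurable function $K(\omega)$ with Hermitian nonnegative definite values, an integrable diagonal, and $K(-\omega)=\overline{K(\omega)}$. Functions that agree almost everywhere are identified. With $\iota^2=-1$, the associated cross-covariance function is
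$$M(s,s')=\int_{\mathbb R^d}e^{\iota(s-s')^{\mathrm T}\omega}K(\omega)\,d\omega. \tag{1}$$
We call $K(\cdot)$ *nonsingular* if $K(\omega)$ is p.d. almost everywhere. For p.d. matrices, write
$$d_{KL}(F\|K)=\operatorname{tr}(K^{-1}F)+\log\det K .$$

**Theorem 1** (Dey et al., 2022). *Let $\mathcal G$ be any graph, and let $C$ be a stationary cross-covariance function with nonsingular spectral density matrix $F$. Let $\mathcal F$ be the set of nonsingular spectral density matrices of processes that are GGP$(\mathcal G)$.*

*(a) Exactly one $\tilde F\in\mathcal F$ has a cross-covariance function $M$ with $M_{ij}=C_{ij}$ whenever $i=j$ or $(i,j)\in E$.*

*(b) Every $K\in\mathcal F$ satisfies $d_{KL}\{F(\omega)\|K(\omega)\}\ge d_{KL}\{F(\omega)\|\tilde F(\omega)\}$ almost everywhere. Unless $K=\tilde F$,*
$$\int\big[d_{KL}\{F(\omega)\|K(\omega)\}-d_{KL}\{F(\omega)\|\tilde F(\omega)\}\big]\,d\omega>0. \tag{2}$$

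This statement spells out the setting of the original. There, every GGP under comparison is given a spectral density matrix, $d_{KL}$ is defined for p.d. arguments, and the proof begins by taking $F(\omega)$ to be p.d. Section 3.2 removes nonsingularity from the existence claim. Section 3.3 shows that uniqueness is false if singular competitors are admitted, and that the theorem can fail on a bounded domain. The original assumption that the diagonal of $F$ is square-integrable is not needed.

The pointwise inequality in (b) implies the original inequality between the two integrated divergences. We subtract before integrating because the divergence at $\tilde F$ equals $q+\log\det\tilde F$, whose integral over $\mathbb R^d$ is $-\infty$ since $\operatorname{tr}\tilde F$ is integrable. All proofs are in Section S1.

### 2.2. Redrawing of Gaussian processes

A single missing edge $(i,j)$ is easy to enforce: keep the conditional mean of $w_j(\cdot)$ given the components in $B$, and replace the residual $z_{jB}(\cdot)$ by an independent copy. Only the cross-covariance between $w_i(\cdot)$ and $w_j(\cdot)$ changes. This may spoil a missing edge enforced earlier, so we cycle through the missing edges repeatedly.

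To describe the operation spectrally, define the *partial covariance* of a nonnegative definite matrix $K$ by
$$\kappa_{ij}(K)=K_{ij}-K_{iB}K_{BB}^{+}K_{Bj}.$$
Here $+$ denotes the Moore–Penrose inverse, and the second term is zero if $B$ is empty. Call $K$ *graphical* if $\kappa_{ij}(K)=0$ at every missing edge. Say that two matrices *match* if they agree on the diagonal and on $E$.

**Lemma 1.** *For any spectral density matrix $K$ there is a GP with cross-covariance function (1), and*
$$\operatorname{Cov}\{z_{iB}(s),z_{jB}(s')\}=\int e^{\iota(s-s')^{\mathrm T}\omega}\,\kappa_{ij}\{K(\omega)\}\,d\omega. \tag{3}$$
*This process is a GGP$(\mathcal G)$ if and only if $K(\omega)$ is graphical almost everywhere.*

Redrawing therefore acts at each frequency as the map $T_{ij}$ that subtracts $\kappa_{ij}(K)$ from $K_{ij}$ and its conjugate from $K_{ji}$. Let $T$ denote one sweep, that is, the composition of the $T_{ij}$ over all missing edges in a fixed order.

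**Lemma 2.** *Let $F$ be a p.d. Hermitian matrix.*

*(a) If a p.d. graphical matrix $H$ matches $F$, then $H$ is the only minimiser of $d_{KL}(F\|K)$ over p.d. graphical $K$.*

*(b) The iterates $T^nF$ converge to such a matrix $H$.*

The spectral density matrix in Theorem 1 is then
$$\tilde F(\omega)=\lim_{n\to\infty}T^nF(\omega). \tag{4}$$

### 2.3. Comparison with the earlier argument

Beyond elementary linear algebra and analysis, the proof uses three facts:

1. A nonnegative definite kernel is the covariance of a GP.
2. Gaussian conditional expectation is orthogonal projection.
3. An integrable function is determined by its Fourier transform.

It needs no differentiation, convex duality, measurable selection, stochastic integral or filter. Table 1 shows where the savings arise.

*Table 1. The steps in the two proofs of Theorem 1.*

| Step | Earlier proof | Present proof |
|---|---|---|
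| Existence at one frequency | Dempster's theorem | A bounded determinant increases |
| Measurability and realness | Left implicit | Inherited through (4) |
| Existence of a process | Cramér's theorem | (1) is a Gram kernel |
| Conditional independence | Dahlhaus's theorem, transferred to $\mathbb R^d$ | Two projections share a kernel |
| Uniqueness and optimality | Quoted from Dempster | His trace calculation, given in full in (S3) |

## 3. Extensions

### 3.1. Stitched processes

Lemma 2 also yields the second theorem of Dey et al. (2022), which concerns their stitching construction. Let $\mathcal D$ be any domain and $\mathcal L\subset\mathcal D$ a finite set. Let $C$ be a cross-covariance function, stationary or not, that is p.d. on finite sets of locations.

Apply Lemma 2 to $C(\mathcal L,\mathcal L)$, treating $\{(i,l),(j,l')\}$ as a missing edge exactly when $(i,j)$ is one. The limit is a real p.d. matrix $\Gamma$. Take $w(\mathcal L)\sim N(0,\Gamma)$ and set
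$$w_i(s)=a_i(s)^{\mathrm T}w_i(\mathcal L)+e_i(s),\qquad a_i(s)=C_{ii}(\mathcal L,\mathcal L)^{-1}C_{ii}(\mathcal L,s). \tag{5}$$
The GPs $e_i(\cdot)$ have covariances $C_{ii}(s,s')-C_{ii}(s,\mathcal L)a_i(s')$, and are independent of one another and of $w(\mathcal L)$.

**Theorem 2** (Dey et al., 2022). *The process (5) has a cross-covariance function $M$ that is p.d. on finite sets. Moreover, (a) $M_{ii}=C_{ii}$ for every $i$; (b) the process is a GGP$(\mathcal G)$ on $\mathcal D$; and (c) $M_{ij}=C_{ij}$ on $\mathcal L\times\mathcal L$ for $(i,j)\in E$.*

### 3.2. Singular spectral density matrices

Band-limited processes and low-rank factor models have singular spectral density matrices. Dempster's theorem and the inverse-matrix criterion are then unavailable, but redrawing still works.

**Proposition 1.** *For any spectral density matrix $F$, with cross-covariance function $C$, the limit (4) exists and is the spectral density matrix of a GGP$(\mathcal G)$. Its cross-covariance function agrees with $C$ on the diagonal and on $E$, and is p.d. on every finite set on which $C$ is.*

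### 3.3. Limits of the theorem

**Example 1** (Singular competitors). Take $q=3$, no edges, and $F=fI$ with $f>0$ a Matérn spectral density, so that $\tilde F=F$. Let every entry of $K(\omega)$ equal $f(\omega)$ for $\|\omega\|\le1$, and let $K=F$ elsewhere. All partial covariances of $K$ vanish, so Lemma 1 gives a second GGP with the same marginals. Its cross-covariance function is even p.d. on finite sets, because a nonzero trigonometric polynomial cannot vanish throughout $\|\omega\|>1$.

**Example 2** (Bounded domains). Take the path graph with edges $(1,2)$ and $(2,3)$. Let $w_2,\epsilon_1,\epsilon_3$ be independent GPs on $\mathbb R$ with covariance $e^{-|s-s'|}$, and put $w_k(s)=w_2(s+1)+\epsilon_k(s)$ for $k=1,3$. This defines a stationary $C$ with nonsingular spectral density matrix.

On $\mathcal D=[0,1]$, any GP with these vertex and edge covariances has $\mathrm E\{w_k(s)\mid w_2(t):t\in\mathcal D\}=e^{-s}w_2(1)$ for $k=1,3$. If it is a GGP on $\mathcal D$, then $M_{13}(s,s')=e^{-s-s'}$. Hence no stationary solution exists on this domain.

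## 4. Discussion

Formula (4) makes the optimal GGP computable by a fixed recursion. Every iterate is a valid spectral density matrix with the prescribed vertex and edge entries. Its entries are bounded by $\operatorname{tr}F$, so the corresponding cross-covariance functions converge uniformly by dominated convergence.

Redrawing itself makes sense for any GP on any domain. Our convergence argument, however, needs a determinant at each frequency. We leave convergence and uniqueness for non-stationary processes open.

---

# Supplementary Materials

## S1. Proofs

Fix a nonnegative definite matrix $K$ and a pair $i\ne j$. Let $v_1,\ldots,v_q$ be the columns of $K^{1/2}$. Let $P$ be the orthogonal projection onto the span of $\{v_k:k\in B\}$, and put $r_k=v_k-Pv_k$. Then
$$K_{kl}=v_k^*v_l=(Pv_k)^*(Pv_l)+r_k^*r_l. \tag{S1}$$
The first term on the right is $K_{kB}K_{BB}^+K_{Bl}$. The second vanishes outside the $2\times2$ Schur complement $S=(r_k^*r_l)_{k,l\in\{i,j\}}$, whose $(i,j)$ entry is $\kappa_{ij}(K)$. The map $T_{ij}$ keeps the first term and replaces $S$ by its diagonal, so it preserves nonnegative definiteness.

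If $K$ is p.d., block elimination shows that $\det K=\det K_{BB}\det S$ and that the $\{i,j\}$ block of $K^{-1}$ is $S^{-1}$. With an empty determinant equal to one, it follows that
$$\det (T_{ij}K)=\det K+|\kappa_{ij}(K)|^2\det K_{BB},\qquad (K^{-1})_{ij}=-\frac{\kappa_{ij}(K)}{\det S}. \tag{S2}$$

**Proof of Lemma 1.** Form $v_k$, $P$ and $r_k$ from $K(\omega)$ at each frequency. They are measurable, since the square root and the Moore–Penrose inverse are Borel maps. In $L^2(\mathbb R^d;\mathbb C^q)$, with $\langle g,h\rangle=\int g^*h\,d\omega$, set
$$g_{k,s}(\omega)=e^{-\iota s^{\mathrm T}\omega}v_k(\omega).$$
Then $M_{kl}(s,s')=\langle g_{k,s},g_{l,s'}\rangle$ is a Gram kernel, and it is real because $K(-\omega)=\overline{K(\omega)}$. So the GP exists, and $w_k(s)\mapsto g_{k,s}$ extends to an isometry of the closed complex spans. Under this isometry, conditioning on the components in $B$ becomes the orthogonal projection $\Pi$ onto the closed span of $\{g_{k,s}:k\in B,\ s\in\mathbb R^d\}$.

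For $h\in L^2$, the function $s\mapsto\langle g_{k,s},h\rangle$ is the Fourier transform of the integrable function $v_k^*h$. Hence
$$\Pi h=0\iff v_k^*h=0\ \text{ a.e. for all }k\in B\iff Ph=0\ \text{ a.e.}$$
Pointwise multiplication by $P$ is also an orthogonal projection of $L^2$. It has the same kernel as $\Pi$, so it equals $\Pi$. Thus $z_{kB}(s)$ corresponds to $e^{-\iota s^{\mathrm T}\omega}r_k(\omega)$, and taking inner products gives (3). The last assertion follows from (3) by uniqueness of Fourier transforms. ∎

**Proof of Lemma 2.** Part (a). Let $K$ be p.d. and graphical. The matrix $F-H$ is supported on the missing edges, where $K^{-1}$ and $H^{-1}$ vanish by (S2). So $\operatorname{tr}(K^{-1}F)=\operatorname{tr}(K^{-1}H)$ and $\operatorname{tr}(H^{-1}F)=q$. If $\lambda_1,\ldots,\lambda_q>0$ are the eigenvalues of $K^{-1/2}HK^{-1/2}$, then
$$d_{KL}(F\|K)-d_{KL}(F\|H)=\sum_{k=1}^q(\lambda_k-1-\log\lambda_k)\ge0. \tag{S3}$$
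Equality holds only if every $\lambda_k=1$, that is, only if $K=H$.

Part (b). By (S2), the iterates stay in the set of nonnegative definite matrices $K$ that match $F$ and have $\det K\ge\det F$. This set is compact, because it is closed and $|K_{kl}|^2\le F_{kk}F_{ll}$. Its members are p.d., so $T$ is continuous on it.

The determinants $\det(T^nF)$ increase to a limit $\delta$. Any subsequential limit $H$ of the iterates therefore has $\det H=\delta=\det(TH)$. By (S2), a step that changes the matrix strictly raises the determinant. So every step of the sweep fixes $H$, which means that $H$ is graphical. By part (a) there is only one such $H$, and so the whole sequence converges. ∎

**Proof of Theorem 1.** By Lemma 2(b), for almost every $\omega$ the limit (4) exists, is p.d. and graphical, and matches $F(\omega)$. The map $T$ is measurable, keeps the diagonal and commutes with complex conjugation. Hence $\tilde F$ is a spectral density matrix. It belongs to $\mathcal F$ by Lemma 1, and has the required covariances by (1).

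Its cross-covariance function is also p.d. on finite sets. Indeed, for distinct locations $s_m$ and vectors $c_m$ that are not all zero,
$$\operatorname{Var}\Big\{\sum_m c_m^{\mathrm T}w(s_m)\Big\}=\int p^*\tilde Fp\,d\omega,\qquad p(\omega)=\sum_m c_me^{-\iota s_m^{\mathrm T}\omega}, \tag{S4}$$
and this is positive because $p$ is continuous and not identically zero.

Now let $K\in\mathcal F$. By Lemma 1, $K(\omega)$ is graphical almost everywhere. By Lemma 2(a), the integrand in (2) is nonnegative almost everywhere and vanishes only where $K(\omega)=\tilde F(\omega)$. This proves (b).

If $K$ also has the required covariances, then it matches $F$ almost everywhere, by uniqueness of Fourier transforms. Lemma 2(a) then gives $K=\tilde F$, completing (a). ∎

The remaining proofs concern only the extensions in Section 3.

**Proof of Theorem 2.** Adding the covariances of the two terms in (5) gives (a), since $\Gamma_{ii}=C_{ii}(\mathcal L,\mathcal L)$. For $s\in\mathcal L$, $a_i(s)$ is a coordinate vector and $e_i(s)=0$. Thus (5) is consistent with $w(\mathcal L)$, and (c) holds because $\Gamma$ matches $C(\mathcal L,\mathcal L)$.

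For a finite set $\mathcal S\supseteq\mathcal L$, the vector $w(\mathcal S)$ is an invertible linear function of the independent vectors $w(\mathcal L)$ and $e_i(\mathcal S\setminus\mathcal L)$, $i\in\mathcal V$. Their covariance matrices are $\Gamma$ and Schur complements of the $C_{ii}(\mathcal S,\mathcal S)$, all of which are p.d. Hence $M$ is p.d. on finite sets.

For (b), let $(i,j)$ be a missing edge and put $Q=\Gamma^{-1}$. The block $Q_{ij}$ is zero by (S2). Define
$$\xi=a_i(s)^{\mathrm T}Q_{ii}^{-1}\sum_{k\in\mathcal V}Q_{ik}w_k(\mathcal L)+e_i(s).$$
Since $Q_{ij}=0$, the difference $w_i(s)-\xi$ is a linear function of $\{w_k(\mathcal L):k\in B\}$. Since $Q\Gamma=I$, the variable $\xi$ is uncorrelated with $w_l(\mathcal L)$ for every $l\ne i$, and hence with the whole of $w_l(\cdot)$. Therefore $\xi=z_{iB}(s)$. It is uncorrelated with $z_{jB}(s')$, which lies in the closed span of the components other than $i$. ∎

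**Proof of Proposition 1.** Fix a frequency. By (S1), for nonnegative definite $K$ and $x\in\mathbb C^q$,
$$x^*(T_{ij}K)x=\Big\|\sum_kx_kPv_k\Big\|^2+\|x_ir_i\|^2+\|x_jr_j\|^2. \tag{S5}$$
If this vanishes, then $\sum_kx_kv_k=0$. Thus $\ker(T_{ij}K)\subseteq\ker K$. After discarding finitely many sweeps, we may assume that the kernel at every step is one fixed subspace $N\subseteq\ker F$. Let $R$ be the orthogonal projection onto $N$.

Call a missing edge $(i,j)$ *idle* if some $x\in N$ has exactly one of $x_i,x_j$ nonzero. For any nonnegative definite $K$ with kernel $N$, this is equivalent to $r_i=0$ or $r_j=0$. At an idle edge, therefore, $\kappa_{ij}(K)=0$ and the step does nothing.

At any other missing edge, the iterate $K$ about to be updated has $r_i\ne0$ and $r_j\ne0$. Since $\ker(T_{ij}K)=N$, (S5) forces $x_i=x_j=0$ for all $x\in N$. So $R$ is supported on $B\times B$. For every nonnegative definite $K$ with kernel $N$, it follows that $R_{BB}$ projects onto $\ker K_{BB}$, and hence that
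$$(K_{BB}+R_{BB})^{-1}=K_{BB}^++R_{BB}.$$
As $KR=0$, this gives $\kappa_{ij}(K+R)=\kappa_{ij}(K)$.

Adding $R$ to the iterates thus produces the p.d. iterates for the graph whose missing edges are the non-idle ones. By Lemma 2(b), these converge to a p.d. matrix, which we write as $\tilde F+R$, with zero partial covariances at those edges. So $T^nF\to\tilde F$. The limit is nonnegative definite, matches $F$ and annihilates $N$. Its kernel is exactly $N$, because $\tilde F+R$ is p.d. By the two preceding paragraphs, $\kappa_{ij}(\tilde F)=0$ at idle and non-idle edges alike.

As in the proof of Theorem 1, $\tilde F(\cdot)$ is a spectral density matrix, and Lemma 1 supplies the GGP. Finally, $\ker\tilde F\subseteq\ker F$ at every frequency. Hence the variance in (S4) can vanish only if the corresponding variance under $C$ vanishes. ∎
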